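# The Price of Orthogonal Decomposition in Sparse Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pace regression expresses a linear model in an orthonormal basis, adjusts the coordinates, and transforms back. This paper determines how accurate any method of that form can be for sparse models with independent Gaussian predictors. The basis may depend arbitrarily on the design, but not on the response. The adjustment may be any joint function of the $k$ coordinates and of $o(k^2)$ bits of information about the design.

Suppose there are $n$ observations, at most $s$ active variables, and a signal-to-noise ratio of at most $\rho$, where $\rho$ is fixed, $k\ll n$ and $(n/k)^2\log^2k\ll s\ll k$. Relative to least squares, the minimax risk of these methods tends to a constant $\Psi(\rho)>0$, the value of an explicit convex problem. The same ratio for best subset selection tends to zero. Symmetric orthogonalization attains $\Psi(\rho)$ exactly when $\rho\le4$, and then $\Psi(\rho)=\rho/(4+\rho)$. For larger $\rho$ the optimum is attained by a weighted orthogonalization.

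**Keywords:** Linear regression; pace regression; orthogonalization; subset selection; minimax lower bound

## 1 Introduction

Orthogonal decomposition turns a regression problem into the estimation of $k$ independent normal means. Wang and Witten (1999) built pace regression on this reduction. Their procedures learn the distribution of the effects along the orthogonal axes and use it to adjust each coordinate. Their theorems compare estimators that share a given decomposition. They also draw the broader conclusion that pace regression improves on other linear modeling techniques, subset selection included.

The adjustment step has since been studied closely. For suitably bounded means, empirical Bayes rules come within a power of $\log k$ of the risk attainable with a known distribution of effects (Jiang and Zhang, 2009), and a logarithmic excess is unavoidable (Polyanskiy and Wu, 2021). These results start from the orthogonal coordinates, so they do not measure what is lost in forming them.

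Something is lost even when the predictors are independent. Their sample correlations are of order $n^{-1/2}$, while the signal has length of order $n^{1/2}$. Orthogonalization therefore moves an amount of signal comparable to the noise into coordinates that ought to be empty. We call this *leakage*. One might hope to avoid it by choosing a better basis, or to give it a pattern that a sufficiently clever adjustment could recognize and remove.

This paper finds the exact limit of both strategies. The setting is a Gaussian design with $k\ll n$, and models with at most $s$ active variables, where $(n/k)^2\log^2k\ll s\ll k$. We allow every basis chosen without looking at the response, and every adjustment that knows $o(k^2)$ bits about the design. Ordinary least squares (OLS) has risk $k$ and best subset selection has risk $o(k)$. The best method in our class has risk $\Psi(\rho)k+o(k)$, where

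$$
\Psi(\rho)=\min_\nu\left\{\int(1-\ell)^2\,d\nu(\ell)+\frac\rho2\iint\frac{\ell^2\ell'^2}{\ell^2+\ell'^2}\,d\nu(\ell)\,d\nu(\ell')\right\}\tag{1}
$$

and $\nu$ ranges over probability measures on $[0,1]$. The lower bound holds even if the adjustment is told the true coefficients.

Formula (1) also identifies an optimal basis. Up to $\rho=4$, which corresponds to a population $R^2$ of $4/5$, it is optimal to treat all variables alike. Beyond that point it pays to divide them into groups and protect some groups from leakage at the expense of others, although the problem itself is symmetric in the variables.

Section 2 describes the setting and earlier work, and Section 3 states the results. Section 4 constructs an optimal procedure. Section 5 shows that every basis leaks, and Section 6 that no adjustment can undo the leakage. Section 7 discusses the scope of the conclusions.

## 2 Issues in orthogonal regression

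### 2.1 The model

Let $y=X\beta+\epsilon$. The $n\times k$ design $X$ and the noise $\epsilon$ are independent and have independent $N(0,1)$ entries. Wang and Witten use designs of this kind in their experiments. The coefficients lie in

$$
\Theta=\{\beta\in\mathbb R^k:\ \beta\text{ has at most }s\text{ nonzero entries},\ \|\beta\|^2\le\rho\}.
$$

Thus the population $R^2$ is at most $\rho/(1+\rho)$. The support of $\beta$ is denoted by $S$. A procedure with fitted vector $\hat y$ has maximum risk

$$
\mathcal R=\sup_{\beta\in\Theta}E\|\hat y-X\beta\|^2,
$$

where the expectation includes the design.

Write $\Sigma=X'X/n$ and $\gamma=k/n$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The letter $c$ denotes absolute constants that may change from line to line.

The largest singular value of $X$ exceeds $\sqrt n+\sqrt k+x$ with probability at most $e^{-x^2/2}$. The same bound applies to the smallest falling below $\sqrt n-\sqrt k-x$ (Davidson and Szarek, 2001). Hence $E\|\Sigma-I\|^4\le c\gamma^2$, and the event

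$$
\mathcal E=\{\text{all singular values of }X/\sqrt n\text{ lie in }[1-2\sqrt\gamma,\,1+2\sqrt\gamma]\}
$$

has probability at least $1-2e^{-k/2}$.

### 2.2 Orthogonal procedures

**Definition 2.1** *An orthogonal procedure with $\alpha$ bits of advice uses a random seed $\omega$, independent of the data, and three measurable maps:*

1. *a basis $B=B(X,\omega)$, whose $k$ orthonormal columns span the column space of $X$;*
2. *an advice string $T=T(X,\omega)$ with at most $2^\alpha$ possible values;*
3. *a rule $\delta$ with values in $\mathbb R^k$.*

*It computes $d=B'y$ and returns $\hat y=B\,\delta(d,T,\omega)$.*

Put $W=B'X$ and $\theta=W\beta$. Then

$$
W'W=X'X,\qquad d=\theta+Z,\qquad\|\hat y-X\beta\|^2=\|\delta-\theta\|^2,\tag{2}
$$

where $Z\sim N(0,I_k)$ is independent of $(X,\omega)$.

In any basis of this kind, all six pace procedures are orthogonal procedures with no advice. So is every member of Wang and Witten's comparison class $\mathfrak M_k$. Use of the OLS variance estimate is covered, because it is independent of $(X,d)$ and can be simulated from the seed. With $o(k^2)$ bits of advice, the rule may also receive $O(k)$ numerical summaries of the design, such as its singular values, each to $o(k)$ bits.

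### 2.3 Choosing a basis

Wang and Witten obtain their basis from a sequence of nested models, that is, by the Gram–Schmidt process. The main alternative is the *symmetric basis* $X(X'X)^{-1/2}$ of Löwdin (1950), which is the orthonormal system closest to the original variables (Johnson, 1966). Weighted versions go back to Carlson and Keller (1957). Zuber and Strimmer (2011) use symmetric orthogonalization for variable selection.

The closest work on optimality is that of Kessy, Lewin and Strimmer (2018). They characterize several whitening transformations by criteria built from the covariances between old and new variables. Those criteria do not involve the risk of the resulting estimator.

### 2.4 Known limitations

Nouraie and Muller (2026) describe an algebraic trade-off: a linear decorrelation must generally change the coefficients, change the noise, or reduce the data. Kelner et al. (2021) prove lower bounds for the lasso that hold over all preconditioners, using specially constructed correlated designs. Here the predictors are independent and the rule is arbitrary. We know of no earlier determination of the minimax risk jointly over bases and rules.

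## 3 Leakage and the limiting risk

A short calculation motivates (1). Suppose $W\approx\sqrt n(I+A)$ with $A$ small. Then (2) requires $A_{ij}+A_{ji}\approx\Sigma_{ij}$ for $i\ne j$, so each sample correlation must be shared between two coordinates. If the rule removes a fraction $\ell_i$ of coordinate $i$, leakage into that coordinate is charged at the rate $\ell_i^2$. The cheapest way to share a unit of correlation costs

$$
\Omega(\ell,\ell')=\min_x\{\ell^2x^2+\ell'^2(1-x)^2\}=\frac{\ell^2\ell'^2}{\ell^2+\ell'^2},\qquad\Omega(0,0)=0.
$$

This kernel is positive semidefinite, since it equals $\int_0^\infty\ell^2e^{-\ell^2x}\,\ell'^2e^{-\ell'^2x}\,dx$.

Denote the expression in braces in (1) by $J_\rho(\nu)$. Its first term is the noise retained, and its second is the cost of leakage.

**Theorem 3.1** *Fix $\rho>0$, and let $k\to\infty$ with*

$$
k=o(n),\qquad s=o(k),\qquad(n/k)^2\log^2k=o(s),\qquad\alpha=o(k^2).\tag{3}
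$$

*The infimum of $\mathcal R/k$ tends to*

1. *$\Psi(\rho)$, over all orthogonal procedures with $\alpha$ bits of advice;*
2. *$\rho/(4+\rho)$, over those that use the symmetric basis;*
3. *$1-\rho^{-1}\log(1+\rho)$, over those that use no advice and a Gram–Schmidt basis whose ordering is chosen independently of the data.*

The theorem follows from Theorems 4.1, 4.2 and 6.1, together with part 1 of the next result.

**Theorem 3.2** *Properties of $\Psi$.*

1. *The minimum in (1) is attained and lies in $(0,1)$. Every minimizer is supported on finitely many points of $(0,1]$.*
2. *$\Psi(\rho)=\rho/(4+\rho)$ for $\rho\le4$, and $\Psi(\rho)<\rho/(4+\rho)$ for $\rho>4$.*
3. *$\Psi(\rho)<1-\rho^{-1}\log(1+\rho)$ for every $\rho>0$.*
4. *As $\rho\to\infty$, $1-\Psi(\rho)\sim4\log\rho/(\pi\rho)$, and every minimizer has at least $(\pi^{-1}-o(1))\log\rho$ support points.*

*Proof.* See Appendix A.

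For comparison, consider the least squares fit over all subsets of size $s$. Its loss is at most four times the largest squared projection of $\epsilon$ onto the span of $2s$ columns. Its risk is therefore $O(s\log(ek/s))=o(k)$; see Raskutti, Wainwright and Yu (2011).

**Corollary 3.2.1** *Under (3), the maximum risk of every orthogonal procedure with $\alpha$ bits of advice exceeds that of best subset selection by a factor tending to infinity.*

**Example 1** Take $n\sim k^{1.1}$ and $s\sim\sqrt k$. Best subset selection has risk $O(\sqrt k\log k)$. The limits in parts 1 and 3 of Theorem 3.1 are as follows.

| $R^2$ | $\rho$ | Best basis | Gram–Schmidt |
|---|---|---|---|
| 0.2 | 0.25 | 0.059 | 0.107 |
| 0.5 | 1 | 0.200 | 0.307 |
| 0.8 | 4 | 0.500 | 0.598 |

As $\rho\to0$, the best change of basis halves the limiting Gram–Schmidt risk. As $\rho\to\infty$, it multiplies the saving over OLS by $4/\pi$.

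## 4 Modeling with a weighted basis

Let $[x]_\tau$ denote $x$ clipped to $[-\tau,\tau]$, with $\tau=(k/s)^{1/4}$. We use a limited translation rule in the manner of Efron and Morris (1972):

$$
\delta_i=d_i-[\ell_id_i]_\tau.\tag{4}
$$

**Lemma 4.1** *Let $s=o(k)$, and let $\ell_1,\dots,\ell_k\in[0,1]$ depend only on the seed. Suppose $\sum_{i\notin S}E\theta_i^2=O(k)$ uniformly over $\Theta$. Then, uniformly over $\Theta$, the risk of (4) is at most*

$$
\sum_{i\notin S}E\big[(1-\ell_i)^2+\ell_i^2\theta_i^2\big]+o(k).
$$

*Proof.* The error in coordinate $i$ is $Z_i-[\ell_id_i]_\tau$. The coordinates in $S$ contribute at most $2s(1+\tau^2)=o(k)$.

The clipped value lies between $0$ and $\ell_id_i$, and equals the latter when $|d_i|\le\tau$. So the squared error is at most $(Z_i-\ell_id_i)^2+Z_i^2|d_i|/\tau$. The first term has the stated expectation. The second has expectation at most $(3Ed_i^2)^{1/2}/\tau$, and these sum to $O(k/\tau)$ over $i\notin S$. □

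**Procedure 1.** *Given a probability measure $\nu$ with finite support in $(0,1]$, draw $\ell_1,\dots,\ell_k$ independently from $\nu$. Put $D=\operatorname{diag}(\ell_i^{-2})$ and use the basis*

$$
B=XD(DX'XD)^{-1/2}
$$

*with the rule (4).*

When $\nu$ is a point mass, this is the symmetric basis with a rule belonging to $\mathfrak M_k$. The point mass at $4/(4+\rho)$ has $J_\rho(\nu)=\rho/(4+\rho)$.

**Theorem 4.1** *For fixed $\nu$ and $\rho$, if $k=o(n)$ and $s=o(k)$, Procedure 1 has $\mathcal R\le kJ_\rho(\nu)+o(k)$.*

*Proof.* Put $\Delta=\Sigma-I$ and $(D\Sigma D)^{1/2}=D+R$. Then $W=\sqrt n(I+RD^{-1})$. Squaring gives $(D+R)R+RD=D\Delta D$, so

$$
R=\int_0^\infty e^{-x(D+R)}D\Delta D\,e^{-xD}\,dx.
$$

Since $D+R\succeq0$ and $D\succeq I$, we have $\|R\|\le\|D\|^2\|\Delta\|$.

Now write the same equation as $DR+RD=D\Delta D-R^2$ and solve it in the same way. This gives

$$
W_{ij}=\sqrt n\left(\mathbf 1_{i=j}+\frac{\ell_j^2}{\ell_i^2+\ell_j^2}\Delta_{ij}+\tilde R_{ij}\right),\qquad\|\tilde R\|\le\|D\|^4\|\Delta\|^2.\tag{5}
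$$

The remainder satisfies $nE\|\tilde R\beta\|^2=O(n\gamma^2)=o(k)$.

For fixed $i$, the entries $\Delta_{ij}$ with $j\ne i$ are centered and uncorrelated, with variance $1/n$. Hence $\sum_{i\notin S}E\theta_i^2=O(k)$, and

$$
\sum_{i\notin S}E\,\ell_i^2\theta_i^2\le k\rho\iint\frac{\ell^2\ell'^4}{(\ell^2+\ell'^2)^2}\,d\nu\,d\nu+o(k)=\frac{k\rho}2\iint\Omega\,d\nu\,d\nu+o(k).
$$

The last step symmetrizes in $\ell$ and $\ell'$. Lemma 4.1 completes the proof. □

**Theorem 4.2** *Part 3 of Theorem 3.1 holds whenever $n\ge k$, $s\to\infty$ and $s=o(k)$.*

*Proof.* List the variables in the chosen order. By the Bartlett decomposition, $W$ is upper triangular with independent entries, and those above the diagonal are $N(0,1)$. Given $\beta$ and the seed, the $\theta_i$ are therefore independent. For $i\notin S$ we have $\theta_i\sim N(0,v_i)$, where $v_i=\sum_{j>i}\beta_j^2$. Every rule without advice thus has conditional risk at least $\sum_{i\notin S}v_i/(1+v_i)$.

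Place equal coefficients $\sqrt{\rho/s}$ on a uniformly random support. Then $E|v_i-\rho(1-i/k)|\le\rho/\sqrt s$, so

$$
\frac{\mathcal R}k\ge\int_0^1\frac{\rho x}{1+\rho x}\,dx-o(1)=1-\frac{\log(1+\rho)}\rho-o(1).
$$

Conversely, order the variables at random. Given that an inactive variable is in position $i$, its coordinate of $\theta$ has second moment at most $\bar v_i=\rho(k-i)/(k-1)$. Give that coordinate the weight $\ell=1/(1+\bar v_i)$ and apply Lemma 4.1. □

## 5 The leakage of an arbitrary basis

An arbitrary basis has no expansion like (5). We therefore measure leakage by the uncertainty about $W$ that remains for an observer who knows little about $X$. Write $W_j$ for the $j$th column of $W$.

**Theorem 5.1** *Let $\gamma\le1/16$, let $X$ be conditioned on $\mathcal E$, and let $W$ be a random $k\times k$ matrix with $W'W=X'X$. Let $\mathcal F$ be a $\sigma$-field such that the conditional law of $X$ has expected Kullback–Leibler divergence at most $\kappa k^2$ from the standard Gaussian law. For $r>0$ put*

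$$
C=\frac rk\sum_j\operatorname{Cov}(W_j\mid\mathcal F).
$$

*Then*

$$
E\operatorname{tr}C(I+C)^{-1}\ge k\big[\Psi(r)-c(1+r)(\sqrt\gamma+\sqrt\kappa)\big].
$$

*If $W=(X'X)^{1/2}$, then $\Psi(r)$ can be replaced by $r/(4+r)$.*

*Proof.* Choose an $\mathcal F$-measurable orthogonal matrix $O$ with $OCO'=\operatorname{diag}(\zeta_i)$. Put

$$
\ell_i=\frac1{1+\zeta_i},\qquad\Lambda=\operatorname{diag}(\ell_i^2),\qquad\Omega_{ij}=\Omega(\ell_i,\ell_j).
$$

Then

$$
\operatorname{tr}C(I+C)^{-1}=\sum_i\big[(1-\ell_i)^2+\ell_i^2\zeta_i\big].\tag{6}
$$

Taking $\nu$ in (1) to be the empirical distribution of the $\ell_i$, it suffices to prove

$$
E\sum_i\ell_i^2\zeta_i\ge\frac r{2k}E\sum_{i,j}\Omega_{ij}-ck(1+r)(\sqrt\gamma+\sqrt\kappa).\tag{7}
$$

Let $U=OW/\sqrt n$ and $\bar U=E[U\mid\mathcal F]$. We have $U'U=\Sigma$, $\|\bar U\|\le3/2$, and

$$
E[(U-\bar U)(U-\bar U)'\mid\mathcal F]=(\gamma/r)\operatorname{diag}(\zeta_i).\tag{8}
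$$

Define a seminorm on random matrices by

$$
|A|_*^2=E\sum_{i,j}\Omega_{ij}\operatorname{Var}\big((\bar UA\bar U')_{ij}\mid\mathcal F\big).
$$

It vanishes on constant matrices, and $|A|_*^2\le cE\|A\|_F^2$. We bound $q=|\Sigma^{-1}|_*^2$ from both sides.

*Upper bound.* Put $Q=(U-\bar U)U^{-1}$. Since $I-Q=\bar UU^{-1}$,

$$
Q+Q'-QQ'=I-\bar U\Sigma^{-1}\bar U'.
$$

Let $N$ be the right side minus its conditional mean. Then $\|N\|\le c\sqrt\gamma$. Define the symmetric matrix $H$ by $H_{ij}=\Omega_{ij}N_{ij}$. Since $E[H\mid\mathcal F]=0$,

$$
q=E\langle H,N\rangle=E\big[2\langle H,Q\rangle-\langle H,QQ'\rangle\big].
$$

Using symmetry and $\ell_i^{-2}+\ell_j^{-2}=1/\Omega_{ij}$,

$$
2\langle H,Q\rangle\le\sum_{i,j}\big(\ell_i^2Q_{ij}^2+\ell_i^{-2}H_{ij}^2\big)=\langle\Lambda,QQ'\rangle+\tfrac12\langle H,N\rangle.
$$

The matrix $(\Omega_{ij})$ is positive semidefinite with diagonal $\Lambda/2$. The Schur product theorem, applied to it and $N+\|N\|I$, gives $H\succeq-\|N\|\Lambda/2$. Therefore $q\le(2+c\sqrt\gamma)E\langle\Lambda,QQ'\rangle$.

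Finally, $QQ'=(U-\bar U)\Sigma^{-1}(U-\bar U)'$ and $\|\Sigma^{-1}\|\le1+c\sqrt\gamma$. By (8),

$$
nq\le(2+c\sqrt\gamma)\frac kr\,E\sum_i\ell_i^2\zeta_i.\tag{9}
$$

*Lower bound.* Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance from a law to the standard Gaussian is at most twice its divergence. Applied conditionally on $\mathcal F$, it gives a standard Gaussian matrix $\tilde X$, independent of $\mathcal F$, with $E\|X-\tilde X\|_F^2\le2\kappa k^2$.

Put $\tilde\Sigma=\tilde X'\tilde X/n$. When $\|\tilde X\|\le3\sqrt n$, we have $\|\Sigma-\tilde\Sigma\|_F\le5\|X-\tilde X\|_F/\sqrt n$. The complementary event has probability at most $e^{-n/2}$. By Cauchy–Schwarz, it contributes at most $cke^{-n/4}$ to $E\|\Sigma-\tilde\Sigma\|_F^2$. Thus

$$
nE\|\Sigma-\tilde\Sigma\|_F^2\le ck^2(\kappa+\gamma).\tag{10}
$$

Also $n\|\Sigma^{-1}+\Sigma-2I\|_F^2\le cnk\gamma^2=ck^2\gamma$. The triangle inequality now yields

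$$
\sqrt{nq}\ge\sqrt n\,|\tilde\Sigma|_*-ck(\sqrt\gamma+\sqrt\kappa).\tag{11}
$$

For fixed vectors $x$ and $z$, we have $n\operatorname{Var}(x'\tilde\Sigma z)=\|x\|^2\|z\|^2+(x'z)^2$. Hence

$$
n|\tilde\Sigma|_*^2\ge E\sum_{i,j}\Omega_{ij}\|\bar u_i\|^2\|\bar u_j\|^2,
$$

where the $\bar u_i$ are the rows of $\bar U$. The right side is at most $ck^2$.

By (8) and $UU'\succeq(1-4\sqrt\gamma)I$, we have $\|\bar u_i\|^2\ge1-4\sqrt\gamma-\gamma\zeta_i/r$. Consequently

$$
\|\bar u_i\|^2\|\bar u_j\|^2\ge1-8\sqrt\gamma-\gamma(\zeta_i+\zeta_j)/r.
$$

Moreover $\Omega_{ij}\le1/2$ and $\Omega_{ij}\zeta_i\le\ell_i^2\zeta_i\le1/4$. Substitute these bounds in (11) and square, using $(x-z)_+^2\ge x^2-2xz$ for $x,z\ge0$. We obtain

$$
nq\ge E\sum_{i,j}\Omega_{ij}-ck^2(\sqrt\gamma+\sqrt\kappa+\gamma/r).
$$

Together with (9), this proves (7).

*The symmetric basis.* Use instead the seminorm $|A|_\circ^2=E\sum_{i,j}\ell_i^2\operatorname{Var}((OA)_{ij}\mid\mathcal F)$. Then

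$$
E\sum_i\ell_i^2\zeta_i=\frac{rn}k|\Sigma^{1/2}|_\circ^2,\qquad n|\tilde\Sigma|_\circ^2\ge kE\sum_i\ell_i^2.
$$

Since $\|\Sigma^{1/2}-(I+\Sigma)/2\|\le c\gamma$, the triangle inequality and (10) give

$$
E\sum_i\ell_i^2\zeta_i\ge\frac r4E\sum_i\ell_i^2-ckr(\sqrt\gamma+\sqrt\kappa).
$$

Insert this in (6), and note that $(1-\ell)^2+r\ell^2/4\ge r/(4+r)$. □

## 6 Modeling with an arbitrary rule

If the leakage were Gaussian with covariance $C$, the best rule would have risk $\operatorname{tr}C(I+C)^{-1}$. But a general basis need not produce Gaussian leakage, and among distributions with a given covariance the Gaussian is the *hardest* to denoise. We need an inequality in the opposite direction.

We obtain it by giving the rule a little extra information. This perturbation idea is borrowed from random linear estimation, where Barbier et al. (2020) prove a scalar relation of the form $x/(1+x)$ for independent discrete signal components. Here we need a matrix relation for an arbitrary bounded law of $W$.

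The next two lemmas are proved in Appendix B. The first is standard.

**Lemma 6.1** *Let $\xi$ be a bounded random vector, and let the matrices $A$ and $A_1$ be measurable with respect to a $\sigma$-field $\mathcal S$. Put $Q_t=\operatorname{Cov}(\xi\mid\mathcal S,\sqrt tA\xi+Z)$, where $Z$ is independent standard Gaussian noise. Then*

$$
\int_{t_0}^\infty E\|A_1Q_tA'\|_F^2\,dt\le E\operatorname{tr}A_1Q_{t_0}A_1'.
$$

**Lemma 6.2** *Let $V$ be a bounded random $k\times k$ matrix with columns $V_j$. Let $b\sim N(0,\operatorname{diag}(v_j))$ and $Z\sim N(0,I)$, with $V$, $b$ and $Z$ independent. Conditionally on $(b,Vb+Z)$, define*

$$
\Gamma=\operatorname{Cov}(Vb),\qquad A_j=\operatorname{Cov}(V_j),\qquad K_j=\operatorname{Cov}(V_j,Vb).
$$

*Then*

$$
E\Gamma=\sum_jv_j\,E\big[A_j(I-\Gamma)-K_j^2\big].\tag{12}
$$

**Theorem 6.1** *Fix $\rho>0$, and let $k\to\infty$ with $\gamma\le1/16$ and $s\le k$. Consider orthogonal procedures with $o(k^2)$ bits of advice. Suppose that on $\mathcal E$*

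$$
\|W-W_0\|^2\le Lk,\qquad\text{where } L\ge1\text{ and }L^2\log^2k=o(s),\tag{13}
$$

*and $W_0$ depends only on the seed. Then*

$$
\mathcal R\ge k\big[\Psi(\rho)-c(1+\rho)\sqrt\gamma-o(1)\big].
$$

*For the symmetric basis, $\Psi(\rho)$ can be replaced by $\rho/(4+\rho)$. Both bounds hold even if the rule is given $\beta$.*

Under (3), every basis satisfies (13) with $W_0=0$ and $L=4n/k$. This theorem therefore supplies the lower bounds in parts 1 and 2 of Theorem 3.1.

*Proof.* Condition on the seed and on $\mathcal E$. All estimates below are uniform in the seed, and $P(\mathcal E)\to1$. Put $V=W-W_0$, so that $\|V\|_F^2\le Lk^2$. At a fixed $\beta$, the conditional risk is at least

$$
e(\beta)=E\operatorname{tr}\operatorname{Cov}(V\beta\mid T,V\beta+Z),
$$

and $e(\beta)\le k$.

Fix $\eta\in(0,1/2)$. Draw $\beta$ with a uniformly random support of size $s$ and independent $N(0,(1-\eta)\rho/s)$ entries on it. Since $P(\beta\in\Theta)\to1$, it suffices to bound $Ee(\beta)$ from below. Implied constants may now depend on $\eta$ and $\rho$.

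*Step 1: extra observations.* Put $M=\lfloor\eta k/\log k\rfloor$, and take parameters

$$
u\in[0,\eta/L],\qquad t\in[1,1+\eta],\qquad m\in\{M+1,\dots,2M\}.
$$

Let $\bar E$ denote expectation combined with uniform averaging over these parameters. Let $\mathcal F_m$ be generated by

$$
T,\qquad\sqrt u\,V+Z^0,\qquad(\beta^a,\sqrt t\,V\beta^a+Z^a),\quad a=1,\dots,m.
$$

Here the $\beta^a$ are independent copies of $\beta$, and all the noises are independent standard Gaussian.

These observations are independent given $X$. By the Gaussian channel capacity bound, their mutual information with $X$ is at most

$$
o(k^2)+\tfrac12uLk^2+\tfrac12mk\log(1+\rho L).
$$

Adding $\log(1/P(\mathcal E))$ gives a bound on the expected divergence in Theorem 5.1. Since $L=o(\sqrt k)$, that theorem applies to $\mathcal F_{m-1}$ with $\kappa=2\eta$ for large $k$.

Put $r=t(1-\eta)\rho$, which lies in $[(1-\eta)\rho,\rho]$, and put $b=\sqrt t\,\beta^m$. Let $S^a$ be the support of $\beta^a$. Define $\Gamma$, $A_j$ and $K_j$ as in Lemma 6.2, conditionally on $\mathcal F_m$. Extra observations and reduced noise cannot increase the Bayes risk, so

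$$
Ee(\beta)\ge\frac{\bar E\operatorname{tr}\Gamma}{1+\eta}.\tag{14}
$$

*Step 2: applying the identity.* Define

$$
C_m=\frac rk\sum_j\operatorname{Cov}(V_j\mid\mathcal F_m),\qquad C_*=\frac rs\sum_{j\in S^m}A_j,\qquad C=C_{m-1}.
$$

Apply (12) conditionally on $\mathcal F_{m-1}$ and $S^m$. It says that $(I+C)\Gamma$ has the same conditional mean as

$$
C+(C_*-C)(I-\Gamma)-\frac rs\sum_{j\in S^m}K_j^2.
$$

Multiply on the left by $(I+C)^{-1}$, which is $\mathcal F_{m-1}$-measurable and has norm at most one. Taking traces gives

$$
\bar E\operatorname{tr}\Gamma\ge\bar E\operatorname{tr}C(I+C)^{-1}-\big(\bar E\|C_*-C\|_F^2\,\bar E\|I-\Gamma\|_F^2\big)^{1/2}-\frac\rho s\bar E\sum_j\|K_j\|_F^2.\tag{15}
$$

We show that the last two terms are $o(k)$.

*Step 3: covariance bounds.* Apply Lemma 6.1 to $V$ in the parameter $u$, with $A=A_1=I$. Keeping only the diagonal blocks gives

$$
\bar E\sum_j\|A_j\|_F^2\le L^2k^2/\eta.\tag{16}
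$$

Next apply it in $t$, starting from $t_0=1$, with $A$ the map $V\mapsto(V\beta^a)_{a\le m}$. For $A_1=A$ its right side is at most $mk$. For $A_1=I$ it is at most $Lk^2$. The $m$ observations are exchangeable, so

$$
\bar E\|\Gamma\|_F^2\le\frac{4k}\eta,\qquad\bar E\sum_j\|K_j\|_F^2\le\frac{2Lk^2}{\eta M}.
$$

Thus $\bar E\|I-\Gamma\|_F^2=O(k)$, and the last term of (15) is $O(kL\log k/s)=o(k)$.

*Step 4: $C_m$ is close to $C_{m-1}$.* We have $0\preceq C_m\preceq\rho LI$. The law of total covariance gives $E[C_m\mid\mathcal F_{m-1}]\preceq C_{m-1}$. Therefore

$$
\begin{aligned}
E\|C_m-C_{m-1}\|_F^2&=E\|C_m\|_F^2-E\|C_{m-1}\|_F^2+2E\big\langle C_{m-1},\,C_{m-1}-E[C_m\mid\mathcal F_{m-1}]\big\rangle\\
&\le E\|C_m\|_F^2-E\|C_{m-1}\|_F^2+2\rho L\,E\operatorname{tr}(C_{m-1}-C_m).
\end{aligned}
$$

The right side telescopes in $m$, so

$$
\bar E\|C_m-C_{m-1}\|_F^2\le3\rho^2L^2k/M=O(L^2\log k)=o(k).
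$$

*Step 5: $C_*$ is close to $C_m$.* The $A_j$ depend on $S^m$, so we use a bound that is uniform in them. Put $x^a=\mathbf 1_{S^a}-(s/k)\mathbf 1$ and $\Xi=\sum_{a\le m}x^a(x^a)'$. By exchangeability,

$$
E\|C_*-C_m\|_F^2=\frac{r^2}{ms^2}E\sum_{a\le m}\Big\|\sum_jx_j^aA_j\Big\|_F^2\le\frac{\rho^2}{Ms^2}E\Big[\|\Xi\|\sum_j\|A_j\|_F^2\Big].
$$

The summands of $\Xi$ are independent and positive semidefinite, with norm at most $s$. Also $\|E\Xi\|\le ms/k\le s$. For such a sum, the matrix Chernoff inequality gives $P(\|\Xi\|\ge zs)\le k(e/z)^z$ for $z\ge e$ (Tropp, 2012).

Hence $\|\Xi\|\le20s\log k$ except with probability at most $k^{-19}$. The exceptional event contributes $o(1)$, because $\|\Xi\|\le ks$ and $\|A_j\|_F\le Lk$ always. By (16) and (13),

$$
\bar E\|C_*-C_m\|_F^2=O(kL^2\log^2k/s)+o(1)=o(k).
$$

*Step 6: conclusion.* Steps 3–5 reduce (15) to $\bar E\operatorname{tr}\Gamma\ge\bar E\operatorname{tr}C(I+C)^{-1}-o(k)$. The matrices $V$ and $W$ have the same conditional covariances. Since $0\le\Omega\le1/2$, the function $\Psi$ is nondecreasing and Lipschitz. Theorem 5.1 and (14) now give

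$$
Ee(\beta)\ge\frac k{1+\eta}\Big[\Psi((1-\eta)\rho)-c(1+\rho)(\sqrt\gamma+\sqrt{2\eta})\Big]-o(k).
$$

Let $k\to\infty$ and then $\eta\to0$. For the symmetric basis, use the second assertion of Theorem 5.1. □

## 7 Discussion

### 7.1 Bases chosen from the response

Wang and Witten's theory rests on the independence of the orthogonal coordinates, which is guaranteed when the basis does not depend on $y$. Their experiments use backward elimination, which does depend on $y$. Our lower bound does not cover such bases.

It does show that this difference between the theory and the implementation matters. Under (3), a method with their architecture can match best subset selection only by letting the response choose the basis, or by giving the rule on the order of $k^2$ bits about the design.

### 7.2 Sample size

Condition (3) requires $n=o(k^{3/2}/\log k)$. For larger $n$, the upper bound and the Gram–Schmidt limit remain valid. So does the lower bound for any basis satisfying (13). By (5), this includes the bases of Procedure 1 whenever $\log^2k=o(s)$, with $W_0=\sqrt nI$ and $L=O(1)$.

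We have not proved the lower bound for completely arbitrary bases at larger $n$. When $k/n$ tends to a small positive constant, Theorem 6.1 gives a lower bound, but we do not determine the exact limit.

### 7.3 Tuning

Procedure 1 uses the bounds $\rho$ and $s$ that define $\Theta$. For $\rho\le4$ its optimal basis requires neither. We do not claim that the original six pace rules attain the optimum in that basis.

## 8 Conclusions

In the sparse Gaussian regime (3), orthogonalizing without reference to the response costs a fixed fraction of the least squares risk. No rule with $o(k^2)$ bits about the design recovers it, however well the distribution of effects is estimated. The fraction is exactly $\Psi(\rho)$. Symmetric orthogonalization attains it up to $R^2=4/5$, and a weighted orthogonalization attains it thereafter.

## A Proof of Theorem 3.2

*Part 1.* The functional $J_\rho$ is weakly continuous, so its minimum is attained. It is positive at every $\nu$, and is at most $\rho/(4+\rho)$ at a minimizer.

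Since $\Omega$ is positive semidefinite, $J_\rho$ is convex. Hence $\nu$ is a minimizer if and only if it is supported on the minimizers over $[0,1]$ of

$$
\psi_\nu(\ell)=(1-\ell)^2+\rho\int\Omega(\ell,\ell')\,d\nu(\ell').
$$

We have $(1-\ell)^2\le\psi_\nu(\ell)\le(1-\ell)^2+\rho\ell^2$. These minimizers therefore satisfy $\ell\ge1-\sqrt{\rho/(1+\rho)}>0$. The function $\psi_\nu$ is real analytic and nonconstant on $(0,\infty)$, so there are finitely many of them.

*Part 2.* Take $\nu$ to be the point mass at $\ell_0=4/(4+\rho)$. Direct calculation gives

$$
\psi_\nu(x\ell_0)-\psi_\nu(\ell_0)=\ell_0^2(x-1)^2\left(1-\frac{\rho x}{2(1+x^2)}\right).
$$

If $\rho\le4$, this is nonnegative for every $x\ge0$. If $\rho>4$, it is negative for $x\ne1$ near $1$. The criterion in Part 1 gives both assertions.

*Part 3.* Let $\nu$ be the law of $\ell(x)=1/(1+\rho x)$, with $x$ uniform on $[0,1]$. For positive arguments, $\Omega(\ell,\ell')<\min(\ell^2,\ell'^2)$. Hence

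$$
J_\rho(\nu)<\int_0^1\big[(1-\ell(x))^2+\rho x\,\ell(x)^2\big]dx=1-\frac{\log(1+\rho)}\rho.
$$

*Part 4.* Let $\mu$ be the image of $\ell\,d\nu(\ell)$ under $x=\log\ell$, with total mass $|\mu|$. Define

$$
(\mu,\mu')=\iint\operatorname{sech}(x-x')\,d\mu(x)\,d\mu'(x').
$$

This form is positive semidefinite, and $\int\operatorname{sech}=\pi$. In these terms,

$$
1-J_\rho(\nu)=2|\mu|-\int\ell^2d\nu-\frac\rho4(\mu,\mu).\tag{17}
$$

For a lower bound, put $a=4/(\pi\rho)$. Give $\nu$ the density $a/\ell^2$ on $[a,1]$, with the remaining mass at $0$. Then $\mu$ is $a$ times Lebesgue measure on $[\log a,0]$, and (17) is at least $a\log(1/a)-a$.

For an upper bound, discard the points $\ell<1/\rho$. This lowers $2|\mu|$ by at most $2/\rho$ and cannot increase $(\mu,\mu)$. What remains of $\mu$ lies in $[-\log\rho,0]$. Let $\mu'$ be Lebesgue measure on this interval enlarged by $\sqrt{\log\rho}$ at each end. Then

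$$
(\mu,\mu')\ge(\pi-o(1))|\mu|,\qquad(\mu',\mu')\le(\pi+o(1))\log\rho.
$$

Cauchy–Schwarz gives $(\mu,\mu)\ge(\pi-o(1))|\mu|^2/\log\rho$. Maximizing over $|\mu|$ bounds (17) by $(4+o(1))\log\rho/(\pi\rho)$.

Finally, suppose $\mu$ consists of $p$ atoms with masses $w_i$. Then (17) is at most $\sum_i(2w_i-\rho w_i^2/4)\le4p/\rho$. A minimizer therefore has $p\ge\rho(1-\Psi(\rho))/4$. □

## B Proofs of Lemmas 6.1 and 6.2

*Proof of Lemma 6.1.* Condition on $\mathcal S$, and observe the process $tA\xi$ plus a standard Brownian motion. Its value at time $t$ is sufficient for its past and is equivalent to the observation in the lemma.

By the filtering equation (Fujisaki, Kallianpur and Kunita, 1972), the posterior mean satisfies $d\hat\xi_t=Q_tA'\,dw_t$ for a standard Brownian motion $w$. Itô's isometry gives, for every $t_1>t_0$,

$$
\int_{t_0}^{t_1}E\|A_1Q_tA'\|_F^2\,dt=E\|A_1(\hat\xi_{t_1}-\hat\xi_{t_0})\|^2\le E\|A_1(\xi-\hat\xi_{t_0})\|^2.\qquad\square
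$$

*Proof of Lemma 6.2.* Let $p(b,z)=E_V\varphi(z-Vb)$, where $\varphi$ is the standard Gaussian density. Let $\mu_j(b,z)$ be the posterior mean of $V_j$. Because $V$ is bounded, all posterior moments and their derivatives grow at most polynomially in $(b,z)$. This justifies the integrations by parts below.

Write $\nabla$ and $\operatorname{div}$ for derivatives in $z$, with the divergence of a matrix taken row by row. Differentiating under the expectation gives

$$
\nabla\mu_j=K_j,\qquad\nabla^2\log p=\Gamma-I,
$$

$$
\partial_{b_j}p+\operatorname{div}(p\mu_j)=0,\qquad\partial_{b_j}(p\mu_j)+\operatorname{div}\big(p(A_j+\mu_j\mu_j')\big)=0.\tag{18}
$$

Put $\mathcal D_j=\partial_{b_j}+\mu_j\cdot\nabla$. The two equations in (18) imply $\mathcal D_j\mu_j=-p^{-1}\operatorname{div}(pA_j)$. Taking the Jacobian in $z$,

$$
\mathcal D_jK_j+K_j^2=-\nabla\big(p^{-1}\operatorname{div}(pA_j)\big).
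$$

Multiply by $p$ and integrate by parts twice in $z$. The right side becomes $-\int pA_j\nabla^2\log p\,dz$. Therefore

$$
E[\mathcal D_jK_j]=E\big[A_j(I-\Gamma)-K_j^2\big].
$$

Gaussian integration by parts in $b_j$, followed by the first equation in (18), gives $E[b_jK_j]=v_jE[\mathcal D_jK_j]$. Since $\Gamma=\sum_jb_jK_j$, summing over $j$ proves (12). □
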